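# Vote2Graph: How Far Can a Barely-Better-Than-Random Expert Safely Take Causal Discovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Better-than-random advice can improve causal discovery, but existing guarantees for test-ordering methods give the sign of the gain and not its size. We quantify the value of an expert who answers d-separation questions with accuracy $1/2+\varepsilon$, errs independently across conditioning sets, and repeats its mistakes when asked again. Such an expert nearly determines the graph without data. On $d$ variables, with fixed in-degree $k\ge2$ and fixed accuracy, the minimax number of skeleton errors is $\Theta(k\log\log d)$. The Markov equivalence class is recovered exactly once the graph has a constant times $(\log\log d)^2$ sources. Our decoder runs in polynomial time on bounded-degree graphs.

We build on it with *Vote2Graph* (V2G), which submits the decoded graph to statistical tests. For every expert, V2G essentially retains the sample bound of PC under strong faithfulness. For a better-than-random expert, it needs a much weaker condition. On a family of random Gaussian models it uses $O(\log d)$ samples, while every method that combines data with a 99%-accurate edge expert needs $\Omega(d^2)$.

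## 1 Introduction

Finite-sample guarantees for the PC algorithm (Spirtes et al., 2000) assume that the dependences predicted by the true graph are large enough to detect (Kalisch and Bühlmann, 2007). This assumption, strong faithfulness, often fails because effects along different paths nearly cancel (Uhler et al., 2013). An expert's knowledge of the graph is unaffected by such cancellations, but experts make mistakes.

Hiremath et al. (2025) proposed Guess2Graph, in which the expert orders the tests and the data decide their outcomes. They model the expert by two noisy channels, one for edges and one for d-separation statements. In their algorithms, the first channel raises the probability of recovery and the second only saves running time.

Their results leave two questions open. *How much of the graph does a barely-better-than-random expert determine? How many samples can this knowledge save, if the procedure must also survive an arbitrarily bad expert?*

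We find that the d-separation channel can be far more valuable than the edge channel. A graph answers exponentially many d-separation questions, and these answers form an error-correcting code for all but a small part of it.

**Contributions.**

- **The information in a weak expert.** From the answers alone we recover the skeleton of every DAG of in-degree $k$ up to $O(k\log(k\log d/\varepsilon))$ edges (Thm. 5.1). For each fixed $k\ge2$ this is optimal up to an absolute constant (Thm. 6.1).
- **Safety for every expert.** V2G is consistent whatever the expert says. Under $\lambda$-strong faithfulness it needs $O(k\log d/\lambda^2)$ samples for fixed $\varepsilon$ and confidence (Thm. 5.2).
- **A gain for weak experts.** With accuracy $1/2+\varepsilon$, only certain edge-deletion tests need power. On triangle-free graphs of bounded degree, it suffices to have detectable edges and strong faithfulness on $O((\log\log d)^2)$ variables (Thm. 5.3).
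- **An exponential separation.** A 51%-accurate d-separation expert can reduce the sample size from $\Omega(d^2)$ to $O(\log d)$. On the same models, no imperfect edge expert of fixed accuracy beats order $d^2$ (Thm. 6.2).

## 2 Related Work

**Expert-Aided Discovery.** Imperfect experts have been used to orient edges (Long et al., 2023), supply causal orders (Vashishtha et al., 2025) and plan interventions (Choo et al., 2023). Cohrs et al. (2024) put independence questions to a language model and vote over repeated prompts. Wang and Honorio (2016) repeat noisy path queries. Repetition cannot correct an expert whose answers are fixed, which is the case we study.

**Error Correction in Structure Learning.** Faller and Janzing (2026) ask which redundant independence statements can correct errors. The closest work is that of Harviainen et al. (2026), who allow a bounded number of adversarial errors. By counting supersets of a separator, they show that Markov networks of low connectivity tolerate exponentially many errors. They also show that some sparse DAGs tolerate none. Our Lemma 4.1 is a directed counterpart of their counting argument, and Theorem 6.1 extends their example. Our upper bound shows that, under random errors at any constant rate below one half, this fragility costs very few edges in every sparse DAG.

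**Algorithms with Predictions.** We use the idea of self-correction (Blum et al., 1993). Persistent weak predictions are also exploited in sorting (Braverman and Mossel, 2008) and maximum cut (Cohen-Addad et al., 2024).

**Graphical Tools.** Our peeling step adapts the sink criterion of Dor and Tarsi (1992) and the Markov-blanket elimination of Mokhtarian et al. (2021), who assume exact tests. Our pruning step is the backward search of Chickering (2002). We take the sparsest-order principle and a cancelling four-cycle from Raskutti and Uhler (2018). The special role of triangles is known from Spirtes and Zhang (2014).

## 3 Problem Setup and Vote2Graph

The true DAG $G$ has vertex set $V=\{1,\dots,d\}$, in-degree at most $k$ and degree at most $\Delta$. These bounds are known, with $1\le k\le\Delta$ and $2\le\Delta\le d$. We write $A\perp B\mid S$ for d-separation in $G$, and $|H|$ for the number of edges of a graph $H$.

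A *source* is a vertex without parents. A set is *ancestral* if it contains the parents of its members, and $\mathrm{An}(X)$ is the smallest ancestral set containing $X$. The blanket $\mathrm{mb}_U(v)$ consists of the parents, children and co-parents of $v$ in the subgraph induced by $U$. We write $G\preceq H$ if every d-separation of $H$ holds in $G$, and $G\equiv H$ for Markov equivalence.

The data are $n$ independent samples from a nondegenerate centered Gaussian distribution that is Markov to $G$. Its partial correlations are $\rho_{ij|S}$. It is *$\lambda$-strongly faithful on $Z$* if $|\rho_{ij|S}|\ge\lambda$ whenever $i\not\perp j\mid S$ and $\{i,j\}\cup S\subseteq Z$.

### 3.1 Problem Statement and Design Criteria

An expert $\psi$ holds one answer to each question "is $i\perp j\mid W$?". The answers are fixed before the data are drawn.

**Definition 3.1 (Weak Expert).** An expert is *$\varepsilon$-weak* if, for each pair $\{i,j\}$, its answers for the different sets $W$ are independently correct, each with probability at least $1/2+\varepsilon$.

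This includes the d-separation channel of Hiremath et al. (2025). It also allows accuracy to vary between questions, and it allows arbitrary dependence between different pairs. We seek two quantitative guarantees.

- **Q1 Safety:** for every expert, the procedure keeps the usual sample bound under strong faithfulness.
- **Q2 Gain:** for every weak expert, it succeeds under a weaker condition on the distribution.

### 3.2 Vote2Graph Framework

Fix a failure probability $\delta\le1/2$ and a large absolute constant $C_0$. Set

$$r=\left\lceil 2\log_2\frac{k\log(d/\delta)}{\varepsilon^2}\right\rceil+C_0,\qquad m=k+r,\qquad D=k\Delta .$$

A *wide query* asks whether $v\perp B\mid S$, where $|B|\ge r$. The framework has three stages. It answers wide queries by voting, builds a graph from wide queries alone, and then tests that graph against the data. All ties and free choices are resolved by a fixed rule.

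## 4 Decoding d-Separation Answers

### 4.1 Voting on Wide Queries

Enlarging a conditioning set can both open and close paths, so nearby questions need not have the same answer. Wide queries nevertheless come with large families of questions whose true answers are unanimous.

**Lemma 4.1 (All or None).** If $v\perp B\mid S$, then $v\perp b\mid S\cup T$ for every $b\in B$ and every $T\subseteq B\setminus\{b\}$. Otherwise, some $b\in B$ satisfies $v\not\perp b\mid S\cup T$ for every $T\subseteq B\setminus\{b\}$.

> **Subroutine 1: Vote$(v,B,S)$**
> 1. Cover $B$ by $\lceil|B|/r\rceil$ subsets of size exactly $r$.
> 2. For each such subset $Y$ and each $b\in Y$, take the majority of the expert's answers to "$v\perp b\mid S\cup T$?" over all $T\subseteq Y\setminus\{b\}$.
> 3. Answer "separated" if and only if every majority does.

**Lemma 4.2 (Self-Correction).** With an $\varepsilon$-weak expert, Vote answers any fixed wide query incorrectly with probability at most $2d\exp(-\varepsilon^22^r)$.

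Both proofs are in App. B.1. In the rest of this section, wide queries are answered exactly.

### 4.2 Peeling Sinks

We remove sinks one at a time and record their parents. The first task is to compute a blanket using only wide queries.

> **Subroutine 2: Blanket$(v,U,b)$**, for $|U|>b+r$
> 1. Among the first $b+r$ vertices of $U\setminus\{v\}$, find an $r$-set $Y$ with $v\perp Y\mid U\setminus(Y\cup\{v\})$. Fail if there is none.
> 2. Return all $u\in U\setminus(Y\cup\{v\})$ with $v\not\perp Y\cup\{u\}\mid U\setminus(Y\cup\{u,v\})$.

Recognizing a sink is harder, because the evidence against it may be a single d-separation statement. We widen such statements using an *anchor*: an ancestral set $R$ of size $m$. An anchor contains no descendant of any vertex outside it.

For $v\notin R$ and a set $S$ of at most $k$ other vertices, a *witness against $(v,S)$* consists of distinct $x,y\in S\cup\{v\}$ and a set $P\subseteq(S\cup\{v\})\setminus\{x,y\}$ such that

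$$v\in P\cup\{x\}\qquad\text{and}\qquad x\perp\{y\}\cup(R\setminus S)\mid P .$$

This query is wide because $|R\setminus S|\ge r$.

> **Subroutine 3: Peel$(R)$**
> 1. Set $U\leftarrow V$. Repeat steps 2 and 3 while $U\ne R$.
> 2. Find $v\in U\setminus R$ such that Blanket$(v,U,k)$ returns a set $S$ with $|S|\le k$, the statement $v\perp U\setminus(S\cup\{v\})\mid S$ holds, and there is no witness against $(v,S)$. Fail if there is none.
> 3. Record $S$ as the parent set of $v$, and remove $v$ from $U$.
> 4. Return the set $E_R$ of recorded edges.

**Lemma 4.3 (Exact Peeling).** If $R$ is ancestral in $G$ and $|R|=\min(d,m)$, then Peel$(R)$ succeeds. There is a DAG $G'\equiv G$ in which $R$ is ancestral and the edges into $V\setminus R$ are exactly $E_R$.

**Proof sketch.** A true sink has no witness. If $v$ has no witness, then $v$ is adjacent to its whole blanket, and each child of $v$ is adjacent to the rest of that blanket. Turning all remaining edges at $v$ inward then preserves the equivalence class. See App. B.3.

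### 4.3 Finding an Anchor

We try every member of a small family $\mathcal R$ as the anchor. If $d\le D+r$, let $\mathcal R$ contain all sets of size $\min(d,m)$. Otherwise, let $\Gamma$ be the moral graph of $G$ together with the path $1-2-\cdots-d$. Then let $\mathcal R$ contain all $m$-subsets of connected vertex sets of $\Gamma$ of size at most $2m$.

**Lemma 4.4 (Anchors).** The family $\mathcal R$ contains an ancestral set. It has at most $d\,\Delta^{O(m)}$ members and can be listed in time $d^{O(1)}\Delta^{O(m)}$.

The proof is in App. B.4.

## 5 Expert Augmented Algorithms

### 5.1 Decode

Call a DAG on $R$ *admissible* if it has a topological order with the following property. For each $v$, the set $B_v$ of its predecessors that are not its parents is either empty, or has at least $r$ elements and satisfies $v\perp B_v\mid\mathrm{pa}(v)$.

A *deletion* of a DAG $H$ is a triple $(i,j\mid S)$ such that $j$ has parent set $S\cup\{i\}$ in some $H'\equiv H$, with $i\notin S$. Applying it replaces $H$ by $H'$ without the edge $i\to j$. It is *valid* if $i\perp j\mid S$.

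> **Algorithm 1: Decode$(\psi)$.** Every wide query is answered by Vote.
> 1. Construct $\mathcal R$. If $d>D+r$, obtain the moral graph from the calls Blanket$(v,V,D)$. Fail if a call fails or this graph has degree above $D$.
> 2. For each $R\in\mathcal R$ on which Peel succeeds, form $H_R$ from $E_R$ and a sparsest admissible DAG on $R$. Fail if Peel never succeeds.
> 3. Let $H$ be the sparsest $H_R$.
> 4. While possible, apply a deletion $(i,j\mid S)$ with $|B|\ge r$ and $j\perp B\mid S$. Here $B$ is the set of non-descendants of $j$ in $H'$ that lie outside $S$.
> 5. Return $H$ and a skeleton estimate. The estimate is the skeleton of $H$ if $k\ge r$, and that of the smallest $E_R$ otherwise.

### 5.2 V2G

> **Algorithm 2: V2G$(\psi,\text{data})$**
> 1. Run Decode to obtain $H$.
> 2. Test each vertex against each of its non-parent non-descendants in $H$, given its parents in $H$. If Decode failed or a test finds dependence, return the output of PC with conditioning sets of size at most $k$.
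> 3. While the test of some deletion of $H$ finds independence, apply that deletion.
> 4. Return the equivalence class of $H$.

Thus the expert selects the tests, and no decoded graph is returned unless it passes them. For Gaussian data, a test reports independence when $|\hat\rho_{ij|S}|\le C_1\sqrt{L/n}$. Here $C_1$ is a large absolute constant and

$$L=k\log d+r+\log(1/\delta).$$

### 5.3 Theoretical Guarantees

**Recovery without Data.** Let $H^*$ be the output of Decode when wide queries are answered exactly. It depends only on $G$ and the parameters.

**Theorem 5.1 (Decoding).** For every expert, Decode runs in time $d^{O(1)}\Delta^{O(m)}$. With an $\varepsilon$-weak expert, with probability at least $1-\delta$, it returns $H^*$ and the following hold.

**(a)** $G\preceq H^*$ and $|H^*|\le|G|+mr$.

**(b)** The skeleton estimate is wrong on at most $4kr$ pairs.

**(c)** If $G$ has at least $3mr$ sources, then $H^*\equiv G$.

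For bounded degree, the running time is polynomial in $d$, $1/\varepsilon$ and $\log(1/\delta)$. For fixed $\varepsilon$ and $\delta$, it remains polynomial when $\Delta=(\log d)^{O(1)}$ and $k=O(\log d/\log\log d)$. With high probability, Erdős–Rényi DAGs of constant average degree satisfy these bounds and the hypothesis of (c).

**Safety (Q1).**

**Theorem 5.2 (Safety).** For every expert, V2G with exact d-separation tests returns the class of $G$. It is therefore consistent under faithfulness with any consistent test. If the distribution is $\lambda$-strongly faithful on $V$ and $n\ge CL/\lambda^2$, it succeeds with probability at least $1-\delta$. Here $C$ is an absolute constant.

**Gain (Q2).** For $H\succeq G$, let $\beta(H)$ be the minimum of $|\rho_{ij|S}|$ over the invalid deletions of DAGs $H'$ with $G\preceq H'\preceq H$. An empty minimum is $1$. In particular, $\beta(G)$ is the smallest partial correlation of an edge given the other parents of its head, over the DAGs equivalent to $G$.

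**Theorem 5.3 (Gain).** With an $\varepsilon$-weak expert and $n\ge CL/\beta(H^*)^2$, V2G returns the class of $G$ with probability at least $1-2\delta$. No other faithfulness condition is needed. Moreover:

**(a)** If $G$ has at least $3mr$ sources, then $\beta(H^*)=\beta(G)$.

**(b)** Suppose the skeleton of $G$ has no triangle. There is a set $Z$ of at most $2mr(\Delta+1)^2$ vertices, not depending on the distribution, with the following property. If the distribution is $\gamma$-strongly faithful on $Z$, and $|\rho_{ij|\mathrm{pa}(j)\setminus\{i\}}|\ge\gamma$ for every edge $i\to j$ of $G$, then $\beta(H^*)\ge\gamma$.

Proofs are given in App. B.5 and B.6.

**Remark 5.4.** Even a perfect expert cannot remove the factor $\beta(G)^{-2}$ if the procedure must be able to notice a superfluous edge. Suppose a procedure is handed $G$ and confirms it with probability at least $3/4$. Suppose it confirms $G$ with probability at most $1/4$ when the data come from a deletion of $G$. Let $(i,j\mid S)$ attain $\beta=\beta(G)\le1/\sqrt2$. Replacing the law of $j$ given $S\cup\{i\}$ by its law given $S$ yields such data, at Kullback–Leibler divergence $-\frac12\log(1-\beta^2)\le\beta^2$. Pinsker's inequality gives $n\ge1/(2\beta^2)$. So in case (a), a weak expert matches a perfect one up to the factor $O(L)$.

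## 6 Lower Bounds

**The Expert Alone.** The doubly logarithmic error in Theorem 5.1(b) is unavoidable.

**Theorem 6.1 (Optimality).** Fix $k\ge2$, let $d$ be large, and let $1/d\le\varepsilon\le0.49$. Suppose all answers are independently correct with probability exactly $1/2+\varepsilon$. For every estimator that sees all the answers, there is a connected DAG of in-degree at most $k$ and degree at most $2k$ on which, with probability at least $1/2$, it makes at least

$$c\,k\log\!\big(\varepsilon^{-2}\log d\big)$$

skeleton errors. The constant $c>0$ is absolute.

**Data with an Edge Expert.** An *edge expert with noise $\eta>0$* gives an independent report on each pair. The law of the report depends only on whether the edge is present and on its direction. Every possible report always has probability at least $\eta$. The edge channel of Hiremath et al. (2025) with accuracy $0.99$ is an example.

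Split $V$ into $d/4$ known blocks of four variables, with no edges between blocks. Each block independently takes one of two structures with equal probability:

$$\text{type 1: }\ 1\to2\to3\to4\leftarrow1,\qquad\quad\text{type 2: }\ 1\to3\leftarrow4,\ \ 1\to2\leftarrow3 .$$

The model is linear Gaussian. All weights are uniform on $[-4,-\frac14]\cup[\frac14,4]$ and all noise variances are uniform on $[\frac14,4]$, independently.

**Theorem 6.2 (Exponential Separation).** Fix $\varepsilon,\delta,\eta>0$ and let $d$ be large.

**(a)** With an $\varepsilon$-weak expert, V2G recovers the equivalence class from $O(\log d)$ samples with probability at least $1-2\delta$.

**(b)** Every method that uses $n\ge1$ samples and an edge expert with noise $\eta$ succeeds with probability at most $\exp(-c_\eta d/\sqrt n)$, where $c_\eta>0$. Constant success probability therefore requires $n=\Omega(d^2)$.

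Proofs are given in App. B.7 and B.8.

**Discussion.** The gains rely on independence of errors across conditioning sets. An expert that reads all its answers from one wrong graph violates this assumption, and only Theorem 5.2 covers it. The constants are not optimized, and we have not tested whether human or language-model experts fit the model. Two theoretical gaps remain. For fixed $k,\varepsilon,\delta$ and unrestricted out-degree, our time bound is $d^{O(\log\log d)}$. Also, Theorem 6.1 treats fixed $k$, so the exact error rate for dense graphs is open.

# Appendix

## A Definitions and Standard Facts

**F1 (d-Separation).** Two sets are d-separated exactly when all their pairs are. Two vertices are d-connected given $S$ exactly when they are joined by an *open walk*: one whose colliders lie in $S$ and whose non-colliders lie outside $S$ (Koster, 2002). Also, $A\perp B\mid S$ exactly when $S$ separates $A$ from $B$ in the moral graph of $\mathrm{An}(A\cup B\cup S)$ (Lauritzen et al., 1990).

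**F2 (Blankets).** Let $U$ be ancestral, $v\in U$ and $S\subseteq U\setminus\{v\}$. By F1, $v\perp U\setminus(S\cup\{v\})\mid S$ exactly when $S\supseteq\mathrm{mb}_U(v)$. Hence, with exact queries, Blanket$(v,U,b)$ either fails or returns $\mathrm{mb}_U(v)$. It does not fail if $|\mathrm{mb}_U(v)|\le b$.

**F3 (Markov Properties; Verma and Pearl, 1988).** d-Separation satisfies the semigraphoid axioms. Each vertex is d-separated from its non-parent non-descendants by its parents. Conversely, $G\preceq H$ if, in some topological order of $H$, the $H$-parents of each vertex d-separate it in $G$ from its other predecessors.

**F4 (Equivalence; Verma and Pearl, 1990).** Two DAGs are equivalent exactly when they share their skeleton and v-structures. Two vertices can be d-separated exactly when they are nonadjacent. A set separating the ends of an unshielded triple contains the middle vertex exactly when that vertex is a non-collider. Hence, if $G\preceq H$, the skeleton of $H$ contains that of $G$, and their common unshielded triples have the same collider status.

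**F5 (Chickering, 2002, Theorem 4).** An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. Reversing it preserves equivalence. If $G\preceq H$, then $G$ can be transformed into $H$ by covered reversals and single edge additions, through DAGs $H'$ with $G\preceq H'\preceq H$.

**F6 (Partial Correlations).** The statistic $\hat\rho_{ij|S}$ is distributed as the sample correlation of $n-|S|$ Gaussian pairs with correlation $\rho_{ij|S}$ (Fisher, 1924). Bernstein's inequality for the three sample second moments gives, for $0<\tau\le1$,

$$\mathbb P\big(|\hat\rho_{ij|S}-\rho_{ij|S}|>\tau\big)\le6\exp\big(-c(n-|S|)\tau^2\big).$$

## B Lemmas, Theorems, and Proofs

### B.1 Proof of Lemmas 4.1 and 4.2

Any walk from $v$ to $B$ can be cut at its first visit to $B$. The shortened walk has no interior vertex in $B$. So for every $T\subseteq B$, it is open given $S\cup T$ exactly when it is open given $S$.

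If $v\not\perp b\mid S\cup T$ for some $b$ and $T$, cutting an open walk shows that $v\not\perp B\mid S$. If $v\not\perp B\mid S$, cut a walk that is open given $S$, and let $b$ be its new endpoint. This one walk shows that $v\not\perp b\mid S\cup T$ for all $T\subseteq B\setminus\{b\}$. This proves Lemma 4.1.

Each majority in Vote uses $2^{r-1}$ distinct questions about one pair. When their true answers agree, Hoeffding's inequality bounds the probability of a wrong or tied majority by $\exp(-\varepsilon^22^r)$.

If the wide query is true, Lemma 4.1 makes every true answer "separated", and there are at most $2d$ majorities. If it is false, then $v\not\perp Y\mid S$ for some covering set $Y$. Lemma 4.1 applied to $Y$ gives one majority whose true answers are all "connected". Lemma 4.2 follows. ∎

### B.2 Properties of Deletions

**Lemma B.1.**

(a) If $G\preceq H$, applying a valid deletion preserves this relation.

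(b) If $G\preceq H$ and $G\not\equiv H$, then $H$ has a valid deletion.

(c) Equivalent DAGs have the same multiset of in-degrees. A DAG of in-degree less than $m$ has at most $dm^22^m$ deletions, and they can be listed in time $d^{O(1)}2^{O(m)}$.

(d) If $G\preceq H$ and $G$ has $s$ sources, then $H$ has at least $s-(|H|-|G|)$ sources.

*Proof.* (a) Fix a topological order of $H'$, and let $B$ be the non-parent predecessors of $j$. We have $j\perp B\mid S\cup\{i\}$ and $j\perp i\mid S$. Contraction gives $j\perp B\cup\{i\}\mid S$, and F3 applies.

(b) The sequence in F5 contains an addition. Its last addition produces some $H'\equiv H$ from some $H''\succeq G$ by adding $i\to j$. In $H''$, the parents of $j$ separate it from $i$, so they also do in $G$.

(c) By F5, equivalent DAGs are linked by covered reversals. Call a vertex together with its parents a *family*. A covered reversal replaces two families $P\cup\{i\}$ and $P\cup\{i,j\}$ by $P\cup\{j\}$ and $P\cup\{i,j\}$. So the multiset of in-degrees is preserved, and every family of $H'\equiv H$ lies inside a family of $H$. This gives the count. Each candidate can be checked and applied in polynomial time using the Delete operator of Chickering (2002).

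(d) Along the sequence in F5, reversals preserve the number of sources, and each addition destroys at most one. ∎

### B.3 Proof of Lemma 4.3

We maintain a DAG $G'\equiv G$ in which $R$ and $U$ are ancestral and every removed vertex has its recorded parents. Initially $G'=G$. All graphical terms below refer to the subgraph of $G'$ induced by $U$. Since $R$ is ancestral, no vertex outside $R$ has a descendant in $R$.

**Some vertex is accepted.** Let $v$ be the last vertex of $U\setminus R$ in a topological order. It is a sink, so its blanket is its parent set $S$. Lemma B.1(c) gives $|S|\le k$. By F2, $v$ passes the first two conditions of Peel.

There is no witness against $(v,S)$. If $x=v$, then $x$ and $y$ are adjacent. Otherwise $v\in P$, and the walk $x\to v\leftarrow y$ is open.

Now let $v$ be any accepted vertex. By F2, its recorded set is $S=\mathrm{mb}_U(v)$.

**Every $u\in S$ is adjacent to $v$.** Suppose not, and put $A=\mathrm{An}(R\cup\{u,v\})\subseteq U$. A common child of $u$ and $v$ is not an ancestor of either, and it is not in $R$. So it lies outside $A$. Hence $P=\mathrm{mb}_A(v)$ is a subset of $S\setminus\{u\}$. By F2, $v\perp\{u\}\cup(R\setminus S)\mid P$. This is a witness, a contradiction.

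**Every child $c$ of $v$ is adjacent to every other $u\in S$.** Suppose not. Let $x$ be the later of $c$ and $u$ in a topological order, and let $y$ be the other. Then $x$ is adjacent to $v$ and later than $v$, so it is a child of $v$. Its parent set $P$ contains $v$ and lies in $(S\cup\{v\})\setminus\{x,y\}$. The vertices of $\{y\}\cup(R\setminus S)$ are non-parent non-descendants of $x$. So F3 gives a witness, again a contradiction.

**Restoring the invariant.** Reverse the edges from $v$ to its children in $U$. The result is acyclic, since it can be ordered as $U\setminus\{v\}$, then $v$, then $V\setminus U$. Only two kinds of unshielded triple use a reversed edge $v\to c$.

- A triple $c-v-u$. By the second claim, $u\notin U$. So $v\to u$, and $v$ is a non-collider before and after.
- A triple $v-c-u$. If $u\to c$, then $u\in S$, which contradicts the first claim. So $c$ is a non-collider before and after.

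By F4 the new DAG is equivalent to $G'$. In it, $v$ has parent set $S$, the sets $R$ and $U\setminus\{v\}$ are ancestral, and the parent sets outside $U$ are unchanged. ∎

### B.4 Proof of Lemma 4.4

If $d\le D+r$, a prefix of a topological order belongs to $\mathcal R$, and $|\mathcal R|\le2^r(D+1)^m$. Assume now that $d>D+r$.

Suppose some vertex $v$ has $|\mathrm{An}(v)|>m$, and take the first such vertex in a topological order. Each parent $p$ has $|\mathrm{An}(p)|\le m$, and the union of these sets has at least $m$ vertices. Add them one at a time until their union $A$ has at least $m$ vertices. Then $A$ is ancestral, $|A|\le2m-1$, and $A\cup\{v\}$ is connected in $\Gamma$.

If there is no such vertex, add $\mathrm{An}(1),\mathrm{An}(2),\dots$ in the same way. The union $A$ is connected through the path $1-2-\cdots-d$.

In both cases, the first $m$ vertices of $A$ in a topological order form an ancestral member of $\mathcal R$.

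The moral graph has degree at most $D$, so $\Gamma$ has degree at most $D+2$. Each connected set of size at most $2m$ is the vertex set of a walk of $4m$ steps, with pauses allowed. Enumerating these walks gives $|\mathcal R|\le d(D+3)^{4m}2^{2m}$. ∎

### B.5 Proof of Theorem 5.1

**Running time.** Blanket makes at most $\binom{b+r}{r}+d\le(b+1)^r+d$ wide queries. Peel examines at most $d^2$ candidates, each with at most $(k+1)^22^k$ possible witnesses. A sparsest admissible DAG is found by dynamic programming over the subsets of $R$, using at most $m3^m$ wide queries.

Every $H_R$ has in-degree less than $m$. So step 4 has at most $dm$ rounds, each bounded by Lemma B.1(c). Step 1 enforces the degree bound used in Lemma 4.4 for every expert. In total there are $Q\le d^4\Delta^{O(m)}$ wide queries, each using at most $d2^r$ answers.

**Reduction to exact queries.** The run with exact answers makes a list of queries that depends only on $G$ and the parameters. If Vote is correct on this list, the actual run coincides with the exact one, by induction over the queries. By Lemma 4.2 this fails with probability at most $2dQ\exp(-\varepsilon^22^r)$.

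Since $\Delta\le d$ and $m\le2kr$, we have $\log(2dQ/\delta)=O(kr\log(d/\delta))$. Since $2^{r/2}\ge r$, the definition of $r$ gives

$$\varepsilon^22^r\ge2^{C_0/2}\,kr\log(d/\delta).$$

So for large $C_0$ the failure probability is at most $\delta$. We now analyze the exact run, in which step 1 succeeds by F2.

**Part (a).** Whenever Peel succeeds, order $R$ as in its admissible DAG, and follow it by the other vertices in reverse order of removal. Every condition in F3 has been checked by a wide query or is vacuous. So $G\preceq H_R$, whether or not $R$ is ancestral.

Take an ancestral $R^*\in\mathcal R$, and let $G'$ be as in Lemma 4.3. Order $R^*$ topologically for $G'$. If a vertex has at least $r$ non-parent predecessors, give it its parents in $G'$. Otherwise give it all its predecessors. This DAG is admissible and adds fewer than $r$ edges per vertex. Hence $|H_{R^*}|\le|G|+mr$.

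Step 3 selects a graph with no more edges than $H_{R^*}$. Step 4 applies only valid deletions, because $i\in B$. Lemma B.1(a) completes this part.

**Part (b).** If $k\ge r$, part (a) and F4 bound the number of errors by $mr\le2kr$.

If $k<r$, let $R$ minimize $|E_R|$, so that $|E_R|\le|E_{R^*}|\le|G|$. Since $G\preceq H_R$, every true adjacency missed by $E_R$ lies inside $R$. The number $a$ of these is therefore at most $km$. The number of false adjacencies is $|E_R|-(|G|-a)\le a$. The total is at most $2km\le4kr$.

**Part (c).** Suppose $H^*\not\equiv G$. By Lemma B.1(b), $H^*$ has a valid deletion $(i,j\mid S)$, realized in some $H'$. By Lemma B.1(d), $H'$ has at least $2mr$ sources. All of them outside $S$ belong to $B$, so $|B|\ge2mr-m\ge r$. Lemma B.1(a) and F3 give $j\perp B\mid S$. So step 4 would not have stopped at $H^*$. ∎

### B.6 Proof of Theorems 5.2 and 5.3

**Exact tests.** Fix the expert's answers. By F1 and F3, a decoded graph $H$ passes step 2 of V2G exactly when $G\preceq H$. In that case step 3 ends in the class of $G$, by Lemma B.1(a) and (b). Otherwise V2G runs PC. This is also correct, because each nonadjacent pair is separated by the parents of one of its members, a set of size at most $k$. There are finitely many possible tests, so consistency follows.

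**Finite samples.** The exact run performs a fixed list of

$$M\le d^{k+2}+d^2+(dm+1)\,dm^22^m$$

tests, each conditioning on fewer than $m$ variables. Thus $\log(6M/\delta)=O(L)$.

Suppose every d-connected triple on this list has $|\rho|\ge\gamma$, where $0<\gamma\le1$, and let $n\ge CL/\gamma^2$. For large $C$ we have $n\ge2m$ and $\tau:=C_1\sqrt{L/n}<\gamma/2$. By F6 and a union bound, with probability at least $1-\delta$ all $M$ estimates lie within $\tau$ of their true values. The d-separated triples have $\rho=0$. So every test on the list is correct, and the actual run coincides with the exact run.

Taking $\gamma=\lambda$ proves Theorem 5.2.

With a weak expert, Decode returns $H^*$ with probability at least $1-\delta$. Then every triple tested in step 2 is d-separated. Every d-connected triple tested in step 3 of the exact run is an invalid deletion of a DAG between $G$ and $H^*$. Taking $\gamma=\beta(H^*)$ proves the main claim of Theorem 5.3. Part (a) follows from Theorem 5.1(c).

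**Part (b) of Theorem 5.3.** Let $X$ be the set of endpoints of the adjacencies of $H^*$ that are absent from $G$. Then $|X|\le2mr$. Let $Z$ be the set of vertices within distance two of $X$ in the skeleton of $G$. It has the stated size.

Let $G\preceq H'\preceq H^*$, let $j$ have parent set $S\cup\{i\}$ in $H'$, and suppose $i\not\perp j\mid S$. By F4, the skeleton of $H'$ lies between those of $G$ and $H^*$.

If $j$ is within distance one of $X$, then each of its $H'$-neighbors is a $G$-neighbor or lies in $X$. So $\{i,j\}\cup S\subseteq Z$, and $|\rho_{ij|S}|\ge\gamma$.

Otherwise, $j$ and its neighbors have the same adjacencies in $G$ and $H'$. Since $G$ has no triangle, every two-edge path containing $j$ is unshielded in both graphs. By F4 it has the same collider status in both. There are two cases.

- Suppose $j$ has at least two parents in one of the graphs. Then its parents in each graph are the neighbors that occur in v-structures at $j$. So $S\cup\{i\}=\mathrm{pa}_G(j)$.
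- Suppose $j$ has at most one parent in both. Then $S=\emptyset$. If $i\to j$ in $G$, then $\mathrm{pa}_G(j)=\{i\}$. If $j\to i$ in $G$, then $\mathrm{pa}_G(i)=\{j\}$, since a second parent would create a v-structure $j\to i\leftarrow u$ that $H'$ lacks.

In each case, $\rho_{ij|S}$ is one of the edge correlations assumed to have magnitude at least $\gamma$. ∎

### B.7 Proof of Theorem 6.1

**Construction.** An *arm* has vertices $c_0,\dots,c_\ell$ and disjoint sets $A_1,\dots,A_\ell$ of size $k-1$. Each set $\{c_{t-1},c_t\}\cup A_t$ is a clique, and the arm has no other edges. It has $s=k\ell+1$ vertices, and we call $c_\ell$ its *tip*. Take $N=\lfloor d/s\rfloor$ arms. Join their tips and all leftover vertices in a path.

For each arm $a$, orient this graph to obtain $H_a$ as follows.

- Arm $a$ follows the order $c_0,A_1,c_1,\dots,A_\ell,c_\ell$, with any fixed order inside each $A_t$.
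- The path points away from the tip of arm $a$.
- Every other arm follows the reverse order.

Each $H_a$ has in-degree at most $k$, degree at most $2k$, and no v-structure. So the graphs $H_a$ are all equivalent, and they induce one law $Q_0$ on the answers.

Obtain $G_a$ from $H_a$ by deleting all edges among the $k$ parents of $c_t$ in arm $a$, for each $t\ge1$. This removes $e=\ell\binom k2$ edges and leaves the graph connected. The skeletons of distinct $G_a$ differ on $2e$ pairs. Let $Q_a$ be the law of the answers under $G_a$.

**Few answers change.** In both $G_a$ and $H_a$, every vertex of arm $a$ is an ancestor of every vertex outside it. Suppose a question $(i,j\mid W)$ mentions a vertex outside arm $a$. Then $\mathrm{An}(\{i,j\}\cup W)$ is the same in both graphs and contains the whole arm. Moralization restores every deleted edge, so F1 gives the same true answer in both. Hence at most $\binom s22^{s-2}\le4^s$ true answers differ, and

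$$\mathrm{KL}(Q_a\|Q_0)\le\kappa4^s,\qquad\kappa=2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}=\Theta(\varepsilon^2).$$

**Conclusion.** Choose the largest $\ell$ with $\kappa4^s\le\frac18\log d$. For fixed $k$ and large $d$, we have $k\ell=\Theta(\log(\varepsilon^{-2}\log d))$ with absolute constants. In particular $s=O(\log d)$, so $N\ge\sqrt d$. By Fano's inequality, a uniformly random $a$ is identified with probability at most

$$\frac{\frac18\log d+\log2}{\frac12\log d}\le\frac12 .$$

An estimate with fewer than $e$ errors identifies $a$. So for some $a$, the estimator makes at least $e\ge k(k\ell)/4$ errors with probability at least $1/2$. ∎

### B.8 Proof of Theorem 6.2

**Part (a).** Take $k=2$ and $\Delta=3$. The graph has at least $d/4\ge3mr$ sources.

Type 2 is alone in its equivalence class. The class of type 1 consists of the three orientations of $1-2-3$ without a collider at $2$, with $1\to4\leftarrow3$ fixed. Its deletions involve only $\rho_{12}$, $\rho_{23}$, $\rho_{14|3}$ and $\rho_{34|1}$.

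So for both types, every correlation in $\beta(G)$ belongs to an edge of the generating DAG, given the other parents of its head. Each is a continuous, nowhere vanishing function on the compact parameter set of one block. Hence $\beta(G)$ is at least an absolute positive constant. Theorem 5.3(a) applies with $L=O(\log d)$.

**Part (b): the two models meet in a hypersurface.** Let $\mathcal M_t$ be the set of positive definite covariance matrices that are Markov to type $t$. It is an embedded 8-dimensional manifold. The weights and noise variances are smooth coordinates on it, since regression recovers them.

In type 1, $\mathrm{Cov}(X_1,X_4)=0$ exactly when $w_{14}=-w_{12}w_{23}w_{34}$. This equation defines a 7-dimensional submanifold $\mathcal N\subset\mathcal M_1$. On $\mathcal N$, the variables $X_1$ and $X_4$ are independent, and $X_2$ and $X_4$ are independent given $X_1,X_3$. These are the Markov conditions of type 2 in the order $1,4,3,2$. So $\mathcal N\subset\mathcal M_2$ as well.

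Let $\Sigma_0\in\mathcal N$ have $w_{12}=w_{23}=w_{34}=1$, $w_{14}=-1$ and unit noise variances. Its type 2 representation is

$$X_3=X_1+\tfrac23X_4+\xi_3,\qquad X_2=\tfrac12X_1+\tfrac12X_3+\xi_2,$$

where $X_1,X_4,\xi_3,\xi_2$ have variances $1,3,\frac23,\frac12$. So $\Sigma_0$ is interior to the support of both parameter distributions.

**Part (b): one block.** Near $\Sigma_0$, choose coordinates $u$ on $\mathcal N$ ranging over a small compact box. Extend them to smooth coordinates $(u,z)$, with $|z|\le z_0$, on each $\mathcal M_t$. The corresponding matrices satisfy $\Sigma_1(u,0)=\Sigma_2(u,0)$. In these coordinates, both parameter densities are bounded below by a positive constant.

The Gaussian laws with covariances $\Sigma_1(u,z)$ and $\Sigma_2(u,z)$ have Kullback–Leibler divergence $O(z^2)$, uniformly in $u$. So for a small constant $c$ and $|z|\le c/\sqrt n$, their $n$-fold products have total variation distance at most $1/2$.

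Let $\mu_t$ be the density of one block's data under type $t$, averaged over the parameters. Integrating over the region just described gives

$$\int\min(\mu_1,\mu_2)\ge c'/\sqrt n .$$

Any fixed list of reports on the block's six pairs has probability at least $\eta^6$ under both types. Given the type, the reports are independent of the data. So the Bayes error for the type of one block is at least $c'\eta^6/(2\sqrt n)$.

**Part (b): all blocks.** Reports on pairs in different blocks carry no information. The blocks are independent, so the posterior factorizes, and the best probability of identifying all types is the product of the single-block optima. It is at most

$$\Big(1-\frac{c'\eta^6}{2\sqrt n}\Big)^{d/4}\le\exp\Big(-\frac{c'\eta^6d}{8\sqrt n}\Big).$$

The two types have different skeletons, so recovering the equivalence class requires identifying every type. ∎
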